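\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{The random covariance of Brownian yet non-Gaussian Langevin motion is identifiable from positions in three dimensions but not in two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownian yet non-Gaussian diffusion is modelled by Langevin equations with random damping and diffusivity, or by random coefficient autoregressive moving average (rcARMA) processes. We ask how much of the medium can be inferred from sampled trajectories. The medium is assumed isotropic and independent of the Gaussian thermal noise, so it acts on the data only through a random covariance matrix. We prove that in three dimensions the law of the sampled positions determines the law of this matrix, with no assumption on the stationarity, memory or moments of the medium. Every polynomial of its entries has an unbiased polynomial estimator. In two dimensions this fails: we construct two bounded, stationary, mixing, isothermal media whose sampled planar trajectories have the same law, while their three-dimensional trajectories have mutually singular laws. For rcARMA$(p,q)$ processes the threshold dimension is exactly $p+q+1$. Sufficiency is unconditional for $|p-q|\le1$ and is proved under an exponential moment condition otherwise. For stationary media that are constant between sampling times, three-dimensional positions determine the joint law of the damping and diffusivity themselves.
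\end{abstract}

\section{Introduction}

A colloidal particle in a simple fluid has a mean-squared displacement (MSD) that grows linearly in time, and its displacements are Gaussian. In many soft and living materials the first property survives while the second is lost \cite{wang}. The usual explanation is that the parameters of the motion are random. They may be frozen along each trajectory, as in superstatistics \cite{beck}, or evolve in time, as in diffusing diffusivity models \cite{chubynsky,chechkin}.

\'Sl\k{e}zak, Burnecki and Metzler \cite{sbm} connected this picture with time series analysis. They considered the equation
\begin{equation}\label{eq:lang}
\dd V(t)=-\Lambda(t)V(t)\,\dd t+\sqrt{D(t)}\,\dd B(t),\qquad \dd X(t)=V(t)\,\dd t,
\end{equation}
with random damping $\Lambda$ and diffusivity $D$, and showed that the sampled velocity is exactly a random coefficient autoregressive process. They proposed statistics that detect the randomness, and they singled out the estimation of such models as a major challenge.

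Estimation presupposes that the data determine the model. This is far from clear here. An experiment records positions at a fixed frame rate, the velocity is hidden, and the medium is an unknown random process with arbitrary memory.

We show that the answer depends on the dimension $d$ in which the particle is tracked. An isotropic medium that is independent of the noise enters the data only through the conditional covariance matrix $\Sigma$ of the observations. The law of $\Sigma$ is therefore the most that any method can recover. Sampled positions determine it for every such medium if $d\ge3$ (theorem \ref{th:id}). They need not determine it if $d\le2$, even at constant temperature (theorem \ref{th:plane}). For rcARMA$(p,q)$ processes the threshold is $d=p+q+1$, one dimension for each random coefficient (theorems \ref{th:id} and \ref{th:arma}; for $|p-q|\ge2$ sufficiency assumes an exponential moment).

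Section 2 introduces the models and reviews earlier work. Section 3 proves the reconstruction theorem, and section 4 constructs indistinguishable media below the threshold. Section 5 derives estimators and recovers the physical coefficients. The results are discussed in section 6, and the appendix contains the planar construction.

\section{Heterogeneous media and random coefficient models}

\subsection{Langevin dynamics}

The sampling interval is our unit of time. In \eqref{eq:lang}, $B$ is a standard Brownian motion in $\R^d$. The medium $(\Lambda,D)$ is a pair of non-negative, locally integrable scalar processes independent of $B$. The velocity is either started at $-\infty$, provided that the resulting integral converges, or started from a value that is centred isotropic Gaussian given the medium and independent of the later noise. We observe the displacements $Y_k=X(k)-X(k-1)$.

Given the medium, the $d$ coordinates of $(Y_k)$ are independent centred Gaussian sequences with a common covariance matrix $\Sigma$. We call any sequence with this property a \emph{$d$-dimensional mixture with covariance $\Sigma$}. Put
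\[
\Phi_k=\e^{-\int_{k-1}^k\Lambda},\qquad a_k=\int_{k-1}^k\e^{-\int_{k-1}^t\Lambda}\,\dd t,
\]
and let $b_k$ be the conditional covariance of $Y_k$ and $V(k)$ in one coordinate. Solving \eqref{eq:lang} from time $j$ onwards gives
\begin{equation}\label{eq:cov}
\Sigma_{kj}=a_k\Phi_{k-1}\cdots\Phi_{j+1}b_j,\qquad k>j.
\end{equation}

\subsection{Autoregressive models}

The $d$-dimensional rcARMA$(p,q)$ process is a causal solution of
\begin{equation}\label{eq:arma}
Y_k-\sum_{i=1}^p\Phi_k^iY_{k-i}=\sum_{j=0}^q\Theta_k^jW_{k-j}.
\end{equation}
The $W_k$ are independent standard Gaussian vectors in $\R^d$. The scalar coefficients are independent of $W$, but they may depend on each other in any way. This is again a $d$-dimensional mixture. We will use only one property of its covariance.

\medskip\noindent\textbf{Definition.} Put $m=q-p$. The class $\cR(p,q)$ consists of the real symmetric $n\times n$ matrices $\Sigma$ for which every block
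\[
H_s=(\Sigma_{kj})_{k>s+m,\ j\le s},\qquad s\in\mathbb{Z},
\]
has rank at most $p$. The window length $n$ is arbitrary and is suppressed in the notation.
\medskip

For \eqref{eq:arma}, causality gives $\Sigma_{kj}=\sum_i\Phi_k^i\Sigma_{k-i,j}$ when $j<k-q$. Each row of $H_s$ after the first $p$ is thus a combination of the preceding $p$ rows, and $\Sigma\in\cR(p,q)$.

The same conclusion holds whenever, given the medium, a $p$-dimensional Gaussian state per coordinate makes $(Y_j)_{j\le s}$ and $(Y_k)_{k>s+m}$ conditionally independent. Taking the state of the Langevin equation at time $s$ gives the following examples, all of which have $|p-q|\le1$.

\begin{center}
\begin{tabular}{lcc}
\hline
Observed sequence & $(p,q)$ & $p+q+1$\\
\hline
Velocities in \eqref{eq:lang} & $(1,0)$ & 2\\
Displacements in \eqref{eq:lang} & $(1,1)$ & 3\\
The same, with white Gaussian localisation noise of random size & $(1,2)$ & 4\\
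Positions in a fluctuating harmonic trap & $(2,1)$ & 4\\
Displacements with $r$ linearly coupled internal variables & $(r,r)$ & $2r+1$\\
\hline
\end{tabular}
\end{center}

\subsection{The identification problem}

Write $\langle A,C\rangle=\sum A_{kj}C_{kj}$, and regard $n$ consecutive observations as a matrix $Y\in\R^{n\times d}$. Then
\begin{equation}\label{eq:cf}
\E\,\e^{\mathrm{i}\langle u,Y\rangle}=\E\,\e^{-\langle uu^T,\Sigma\rangle/2},\qquad u\in\R^{n\times d}.
\end{equation}
The data give the Laplace transform of $\Sigma$ only on matrices of rank at most $d$. This set has empty interior as soon as $n>d$.

Finite Gaussian mixtures are identifiable \cite{ys}, whereas continuous ones need not be \cite{teicher}. The closest results we know restrict the medium accordingly. Switching dynamical systems have been identified when there are finitely many regimes \cite{bwl,multilag}. For mixtures with replicated observations, the general bound on the number of replicates grows with the number of components \cite{vs}. The classical theory of random coefficient autoregression \cite{nq} takes the coefficients independent in time, and the survey \cite{regis} lists identifiability of its general random ARMA model as a topic for further research. The recent physical framework \cite{lgp} has one random amplitude per step and a deterministic memory.

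The case $p=0$ of our problem is elementary. There $\Sigma$ is banded, and the band of $uu^T$ fills an open set once $d\ge q+1$, a fact familiar from Gaussian graphical models \cite{gs}. The case $q=0$ is similar, with $\Sigma^{-1}$ in place of $\Sigma$. For position data neither matrix is banded, and a different idea is needed.

\section{Reconstruction in dimension $p+q+1$}

Multiplying $\Sigma_{kj}$ by a factor that decays exponentially in $|k-j|$ preserves $\cR(p,q)$; it resembles additional damping. In the limit of infinite damping, the same operation turns the low rank matrices in \eqref{eq:cf} into general elements of $\cR(p,q)$. The class can then be tested against itself, and uniqueness follows from the positivity of a scalar product. The two tools, degeneration by weights \cite{sturmfels} and duality for powers of linear forms \cite{reznick}, are classical.

\subsection{Polynomials of the covariance}

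In this subsection $p\le q+1$, so that $m\ge-1$. The first lemma is a form of the realisation theorem for quasiseparable matrices \cite{eg}.

\begin{lemma}\label{lem:dense}
The symmetric matrices $G$ that satisfy $G_{kj}=g_k\cdot h_j$ for $k-j>m$, with some vectors $g_k,h_j\in\R^p$, form a dense subset of $\cR(p,q)$.
\end{lemma}

\begin{proof}
These matrices clearly lie in $\cR(p,q)$. Take $\Sigma\in\cR(p,q)$, and let $C_s$ be the column space of $H_s$ for $1\le s\le n-m-1$. Deleting the first coordinate defines a linear map $A_s\colon C_{s-1}\to C_s$. Let $e_s$ be the last column of $H_s$, and let $f_s$ be the first coordinate functional on $C_s$. Then
\[
\Sigma_{s+m+1,j}=f_sA_sA_{s-1}\cdots A_{j+1}e_j,\qquad j\le s.
\]
Embed each $C_s$ in $\R^p$ and extend $A_s$ and $f_s$ linearly. An arbitrarily small perturbation makes every $A_s$ invertible. With $\Pi_s=A_s\cdots A_2$ and $\Pi_1=I$, the right-hand side then becomes $(f_s\Pi_s)(\Pi_j^{-1}e_j)$, which has the required form. The entries with $|k-j|\le m$ are left unchanged.
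\end{proof}

Put $\ell=\max(m,0)$, and for $t>0$ define
\[
(T_t\Sigma)_{kj}=t^{\max(|k-j|-\ell,\,0)}\,\Sigma_{kj}.
\]
On each block $H_s$ the factor is $t^{k-\ell}t^{-j}$, which only rescales rows and columns. Hence $T_t$ maps $\cR(p,q)$ onto itself. Moreover $\langle T_tU,\Sigma\rangle=\langle U,T_t\Sigma\rangle$.

Let $G^*=G$ if $m\ge0$, and let $G^*$ be $G$ with its diagonal doubled if $m=-1$. In both cases $(G,\Sigma):=\langle G^*,\Sigma\rangle$ is a scalar product on symmetric matrices.

\begin{lemma}\label{lem:limit}
Let $\mathcal L$ be the set of $G\in\cR(p,q)$ such that $G^*=\lim_{t\to0}T_tU_t$ for some real symmetric matrices $U_t$ of rank at most $p+q+1$. A polynomial that vanishes on $\mathcal L$ vanishes on $\cR(p,q)$.
\end{lemma}

\begin{proof}
Fix $g_k,h_j\in\R^p$. The symmetric matrix
\[
(Z_t)_{kj}=t^{\ell}\big(t^{j-k}g_k\cdot h_j+t^{k-j}g_j\cdot h_k\big)
\]
has rank at most $2p$. For $k-j>\ell$,
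\[
(T_tZ_t)_{kj}=g_k\cdot h_j+t^{2(k-j)}g_j\cdot h_k\longrightarrow g_k\cdot h_j .
\]
For $|k-j|\le\ell$ the entry has a finite limit $c_{kj}$.

If $m=-1$, then $c_{kk}=2g_k\cdot h_k$ and $2p=p+q+1$. Thus $\mathcal L$ contains the dense set of lemma \ref{lem:dense}.

If $m\ge0$, choose $v_1,\dots,v_n\in\R^{m+1}$ and put $U_t=Z_t+(v_k\cdot v_j)_{k,j}$. Its rank is at most $2p+m+1=p+q+1$. The limit of $T_tU_t$ has entries $g_k\cdot h_j$ for $k-j>m$, and entries $c_{kj}+v_k\cdot v_j$ in the band $|k-j|\le m$.

The products $v_k\cdot v_j$ can reproduce the band of any positive definite matrix $\Gamma$. To see this, choose the vectors successively. The at most $m$ relevant predecessors of $v_k$ are linearly independent, so the prescribed products fix the component of $v_k$ in their span. Its squared length is less than $\Gamma_{kk}$, and an orthogonal component supplies the rest.

For fixed $g,h$ the band entries of our limits therefore fill an open set. A polynomial vanishing on $\mathcal L$ then vanishes for all values of the band entries, and lemma \ref{lem:dense} completes the proof.
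\end{proof}

\begin{theorem}\label{th:poly}
Let $p\le q+1$ and $d\ge p+q+1$. For every homogeneous polynomial $P$ of degree $N$ in the entries of $\Sigma$, there are finitely many $u_i\in\R^{n\times d}$ and $\gamma_i\in\R$ such that
\begin{equation}\label{eq:span}
P(\Sigma)=\sum_i\gamma_i\langle u_iu_i^T,\Sigma\rangle^N\qquad\text{for all }\Sigma\in\cR(p,q).
\end{equation}
Consequently, for every $d$-dimensional mixture with covariance in $\cR(p,q)$,
\begin{equation}\label{eq:est}
\widehat P(Y):=\frac1{(2N-1)!!}\sum_i\gamma_i\langle u_i,Y\rangle^{2N}
\quad\text{satisfies}\quad \E\big[\widehat P(Y)\,\big|\,\Sigma\big]=P(\Sigma).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the finite-dimensional space of restrictions to $\cR(p,q)$ of homogeneous polynomials of degree $N$.

First, the functions $(G,\cdot)^N$ with $G\in\mathcal L$ span $\mathcal H$. Every linear functional on $\mathcal H$ has the form $P\mapsto\sum_i\beta_iP(\Sigma_i)$ with $\Sigma_i\in\cR(p,q)$. Suppose that it annihilates these functions. Then $\sum_i\beta_i(G,\Sigma_i)^N=0$ for $G\in\mathcal L$, and by lemma \ref{lem:limit} for all $G\in\cR(p,q)$. Taking $G=\Sigma_j$ and summing gives
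\[
\Big\|\sum_i\beta_i\Sigma_i^{\otimes N}\Big\|^2=\sum_{i,j}\beta_i\beta_j(\Sigma_i,\Sigma_j)^N=0
\]
in the tensor norm induced by $(\cdot,\cdot)$. So the functional is zero.

Choose a basis $(G_i,\cdot)^N$ of $\mathcal H$ with $G_i\in\mathcal L$, and write $G_i^*=\lim T_tU_{i,t}$. For a sufficiently small fixed $t>0$, the functions
\[
\Sigma\mapsto\langle T_tU_{i,t},\Sigma\rangle^N=\langle U_{i,t},T_t\Sigma\rangle^N
\]
still form a basis. Since $T_t$ maps $\cR(p,q)$ onto itself, composition with $T_t^{-1}$ is an automorphism of $\mathcal H$. Hence the functions $\langle U_{i,t},\cdot\rangle^N$ form a basis too.

Finally, each $U_{i,t}$ has rank at most $d$, so it equals $uu^T$ for a complex $n\times d$ matrix $u$. A functional that annihilates $\langle uu^T,\cdot\rangle^N$ for all real $u$ does so for all complex $u$, because its value is a polynomial in $u$. It is therefore zero, which proves \eqref{eq:span}. Given $\Sigma$, the variable $\langle u,Y\rangle$ is centred Gaussian with variance $\langle uu^T,\Sigma\rangle$, and \eqref{eq:est} follows.
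\end{proof}

\subsection{The law of the covariance}

\begin{theorem}\label{th:id}
Let $d\ge p+q+1$, and let $Y,Y'$ be $d$-dimensional mixtures whose covariances $\Sigma,\Sigma'$ lie almost surely in $\cR(p,q)$. Assume one of the following:
\begin{itemize}
\item[(a)] $|p-q|\le1$;
\item[(b)] $q\ge p+2$, and $\tr\Sigma$ and $\tr\Sigma'$ have some finite exponential moment;
\item[(c)] $p\ge q+2$, both matrices are invertible, and the traces of their inverses have some finite exponential moment.
\end{itemize}
If $Y$ and $Y'$ have the same law, then so do $\Sigma$ and $\Sigma'$. In particular, for $d\ge3$ the law of the displacements of \eqref{eq:lang} determines the law of the whole array $(\Sigma_{kj})$, for every medium of section 2.1.
\end{theorem}

\begin{proof}
Theorem \ref{th:poly} gives the following uniqueness principle. Let $p'\le q'+1$ and $p'+q'<d$. A finite measure on the positive semidefinite matrices $S\in\cR(p',q')$ that integrates $\e^{\varepsilon\tr S}$ for some $\varepsilon>0$ is determined, among such measures, by its integrals of $\e^{-\langle uu^T,S\rangle/2}$. Indeed, expanding at $u=0$ gives the integrals of $\langle uu^T,S\rangle^N$. By \eqref{eq:span} these give all moments, and the exponential moment makes the moment problem determinate. This settles (b).

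For the other cases we transform $\Sigma$, using the argument behind the nullity theorem \cite{strang}. Identify $\R^s$ with the span of the first $s$ coordinate vectors. Only the blocks with $0\le s\le n$ and $0\le s+m\le n$ matter, since the others are empty or have fewer than $p$ rows or columns. For these $s$, the rank condition says that
\[
\ker H_s=\{x\in\R^s:\Sigma x\in\R^{s+m}\}
\]
has dimension at least $s-p$. Likewise, $S\in\cR(q,p)$ means that $\{y\in\R^{s+m}:Sy\in\R^s\}$ has dimension at least $s+m-q=s-p$. Applying the injective maps $I+\Sigma$ and $\Sigma$ to $\ker H_s$ now shows that
\begin{align*}
\Sigma(I+\Sigma)^{-1}&\in\cR(p,q)&&\text{if }m\le0,\\
(I+\Sigma)^{-1}&\in\cR(q,p)&&\text{if }m\ge0,\\
\Sigma^{-1}&\in\cR(q,p)&&\text{if $\Sigma$ is invertible.}
\end{align*}

Put $w=\det(I+\Sigma)^{-d/2}\in(0,1]$. Gaussian integration, which is valid also for singular $\Sigma$, gives
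\begin{align}
\E\,\e^{-|Y|^2/2+\mathrm i\langle u,Y\rangle}&=\E\big[w\,\e^{-\langle uu^T,\,\Sigma(I+\Sigma)^{-1}\rangle/2}\big],\label{eq:t1}\\
\E\,\e^{-|Y-u|^2/2}&=\E\big[w\,\e^{-\langle uu^T,\,(I+\Sigma)^{-1}\rangle/2}\big].\label{eq:t2}
\end{align}
Both transformed matrices are bounded. If $m=-1$ or $m=0$, then \eqref{eq:t1} and the principle with $(p',q')=(p,q)$ determine the $w$-weighted law of $\Sigma(I+\Sigma)^{-1}$. If $m=1$, then \eqref{eq:t2} and the principle with $(p',q')=(q,p)$ determine the $w$-weighted law of $(I+\Sigma)^{-1}$. The transformations are injective and $w$ is a positive function of $\Sigma$, so (a) follows.

In case (c), $Y$ has the continuous density
\[
u\mapsto(2\pi)^{-nd/2}\,\E\big[(\det\Sigma)^{-d/2}\e^{-\langle uu^T,\Sigma^{-1}\rangle/2}\big].
\]
The weight is at most a power of $\tr\Sigma^{-1}$, so the weighted law of $\Sigma^{-1}$ still has an exponential moment. The principle applies to it with $(p',q')=(q,p)$.

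The last assertion is case (a) with $p=q=1$, applied to every finite window.
\end{proof}

If $d\ge2p+2$ in case (a), then $\Sigma'$ need not be assumed to lie in $\cR(p,q)$. A minor of order $p+1$ involves at most $d$ indices, and \eqref{eq:cf} determines the law of the principal submatrix on those indices. The minors that vanish for $\Sigma$ therefore vanish for $\Sigma'$.

\section{Indistinguishable media below the threshold}

We now build stationary media that remain indistinguishable however long the trajectory is. They consist of finite blocks whose parameters can be randomised in two different ways with the same effect on the motion. Such blocks exist by a counting argument of the kind used in creative telescoping \cite{lipshitz,zeilberger}.

\begin{lemma}\label{lem:count}
Let $\Omega\subset\R^\nu$ be open and non-empty. For $i=1,\dots,J$, let $F_i=P_i/R_i$, where $P_i$ and $R_i$ are polynomials in $z\in\R^\mu$ whose coefficients are smooth real functions of $\omega\in\Omega$. If $\mu<\nu$, there is a non-zero real $f\in C_c^\infty(\Omega)$ such that
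\[
\int f(\omega)\,\e^{F_i(\omega,z)}\,\dd\omega=0
\]
for all $i$ and $z$ for which $R_i(\cdot,z)$ has no zero in $\Omega$.
\end{lemma}

\begin{proof}
Let $r$ bound the degrees of the $P_i$ and $R_i$ in $z$. By induction on the multi-index $\kappa$,
\[
\partial_\omega^\kappa\e^{F_i}=R_i^{-2|\kappa|}Q_{i\kappa}\,\e^{F_i},
\]
where $Q_{i\kappa}$ is a polynomial in $z$ of degree at most $2r|\kappa|$ with smooth coefficients. At fixed $\omega$, consider the polynomial identities
\[
\sum_{|\kappa|\le N}c_\kappa R_i^{2(N-|\kappa|)}Q_{i\kappa}=0,\qquad i=1,\dots,J.
\]
They are at most $J\binom{2rN+\mu}{\mu}$ linear equations for $\binom{N+\nu}{\nu}$ unknowns $c_\kappa$. For large $N$ the unknowns are more numerous. Near a point where the system has maximal rank, Cramer's rule gives a smooth nowhere vanishing solution $(c_\kappa(\omega))$.

On that neighbourhood the non-zero operator $\mathcal P=\sum c_\kappa\partial_\omega^\kappa$ annihilates every $\e^{F_i(\cdot,z)}$. Its formal adjoint is also non-zero. We may therefore take $f=\mathcal P^*\chi\ne0$ for a suitable test function $\chi$.
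\end{proof}

In our applications $\e^{F_i}$ is the moment generating function of a Gaussian vector. Evaluating it at the origin gives $\int f=0$. The normalised positive and negative parts $f_+$ and $f_-$ are then mutually singular probability densities, and they produce the same mixture of these Gaussian laws.

\begin{theorem}\label{th:arma}
Let $1\le d\le p+q$. Let $\phi(z)=1-\sum\phi^iz^i$ and $\theta(z)=\sum\theta^jz^j$ be coprime real polynomials of degrees $p$ and $q$, with $\theta^0>0$ and with no zeros in the closed unit disc. For every $\delta>0$ there are two stationary mixing coefficient sequences, staying within $\delta$ of $(\phi,\theta)$, whose $d$-dimensional rcARMA$(p,q)$ processes have the same law although their covariances have mutually singular laws.
\end{theorem}

\begin{proof}
We may decrease $\delta$. We first show that $\Sigma$ then determines the coefficients.

Write \eqref{eq:arma} as $\mathsf AY=\mathsf MW$ with lower triangular matrices indexed by $\mathbb Z$. Work in the Banach algebra of such matrices with norm $\sup_k\sum_{l\ge0}\rho^l|C_{k,k-l}|$, where $\rho>1$ is close to $1$. The matrices of the constant model are invertible there. For small $\delta$ so are $\mathsf A$ and $\mathsf M$, and $\Psi=\mathsf A^{-1}\mathsf M$ is close to its value for the constant model. Since $Y=\Psi W$ and $W=\Psi^{-1}Y$, the variable $W_k$ is the normalised innovation of $Y$ given the medium. Hence $\Psi$ is a measurable function of $\Sigma$.

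The identity $\mathsf A\Psi=\mathsf M$ contains the equations
\[
\Psi_{k,k-l}=\sum_{i=1}^p\Phi_k^i\Psi_{k-i,k-l},\qquad q<l\le q+p.
\]
For the constant model this system is non-singular. Indeed, a null vector gives a polynomial $c(z)=\sum_{i=1}^pc_iz^i$ with $c\theta/\phi=g+O(z^{p+q+1})$, where $g$ is a polynomial of degree at most $q$. Comparing degrees gives $c\theta=g\phi$, so $\phi$ divides $c$. As $c(0)=0$, we get $c=0$. For small $\delta$ the system remains non-singular and determines $\mathsf A$, and then $\mathsf M=\mathsf A\Psi$.

Now consider a block of $L\ge p+q$ steps. Let $\omega$ list its $\nu=(p+q+1)L$ coefficients. Let $\Omega$ be the open set on which each step is within $\delta$ of $(\phi,\theta)$ but different from it. The state entering the block consists of the preceding $p$ values of $Y$ and $q$ values of $W$. Given this state, the $L$ outputs and the last $q$ noise vectors are Gaussian. Their log moment generating function is a quadratic polynomial in the state and the dual variables, which number $\mu=(L+p+2q)d$ in total. Since $d\le p+q$, we have $\mu<\nu$ for large $L$. Lemma \ref{lem:count} gives densities $f_\pm$ under which the outputs and the outgoing state have the same joint law, for every incoming state.

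Arrange blocks along $\mathbb Z$ in a stationary renewal pattern, separated by independent geometric gaps of length at least one. Use $(\phi,\theta)$ in the gaps. Draw the block parameters independently, from $f_+$ for the first medium and from $f_-$ for the second. Both media are stationary and mixing.

Condition on the pattern, and start \eqref{eq:arma} from the zero state inside a gap. All later transition laws, across a gap step or a whole block, agree for the two media. Letting the starting time tend to $-\infty$ shows that the stationary solutions have the same law. On the other hand, $\Sigma$ determines the coefficients, hence the blocks and their parameters. Almost surely these satisfy $f(\omega)>0$ for the first medium and $f(\omega)<0$ for the second.
\end{proof}

Theorem \ref{th:arma} does not assert that its coefficients come from a physical medium. For position data we can arrange this too, with the fluctuation--dissipation relation holding at every instant and with no synchronisation between the medium and the sampling times.

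\begin{theorem}\label{th:plane}
For any $0<\lambda_0<\lambda_1$ there are two processes $\Lambda_\pm(t)$, $t\in\R$, with values in $[\lambda_0,\lambda_1]$, stationary and mixing in continuous time, with the following property. Let $D_\pm=2\Lambda_\pm$, and take the stationary solutions of \eqref{eq:lang}. For $d\le2$ the two displacement sequences $(Y_k)_{k\in\mathbb Z}$ have the same law. For $d\ge3$ their laws are mutually singular.
\end{theorem}

The proof is given in the appendix.

\section{Statistical analysis}

Let $Y^{[k]}$ and $\Sigma^{[k]}$ denote the windows with indices $k+1,\dots,k+n$.

\subsection{Memory}

Theorem \ref{th:poly} gives access to correlations of every order between the entries of $\Sigma$. The simplest example that uses the Langevin structure is the product of four consecutive local MSDs, $\Sigma_{11}\Sigma_{22}\Sigma_{33}\Sigma_{44}$, in $d=3$.

Let $\partial$ be the symmetric $4\times4$ matrix of derivatives in $\Sigma_{kj}$, with a factor $1/2$ off the diagonal. The functions $\langle uu^T,\cdot\rangle^4$ span exactly the quartics annihilated by $\det\partial$, because the only quartics that vanish on singular symmetric matrices are the multiples of the determinant. The product alone is not annihilated, but
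\[
\Sigma_{11}\Sigma_{22}\Sigma_{33}\Sigma_{44}-\tfrac43\,(\Sigma_{31}\Sigma_{42}-\Sigma_{41}\Sigma_{32})^2
\]
is, and the correction vanishes by \eqref{eq:cov}.

In general, one trajectory recovers time averages of such hidden quantities at the usual parametric rate. The medium need not be stationary.

\begin{corollary}
Let $d\ge3$, $\Lambda\ge\lambda_0>0$ and $D\le D_0$, and start the velocity at $-\infty$. For $P$ and $\widehat P$ as in theorem \ref{th:poly} with $p=q=1$,
\[
\E\Big[\Big(\frac1M\sum_{k=1}^M\widehat P(Y^{[k]})-\frac1M\sum_{k=1}^MP(\Sigma^{[k]})\Big)^2\,\Big|\,\Lambda,D\Big]\le\frac CM,
\]
where $C$ depends only on $\widehat P$, $\lambda_0$ and $D_0$.
\end{corollary}

\begin{proof}
The conditional variance of each velocity coordinate is at most $D_0/(2\lambda_0)$, so $|\Sigma_{kj}|\le C'\e^{-\lambda_0|k-j|}$. By Wick's formula, the conditional covariance of $\widehat P(Y^{[j]})$ and $\widehat P(Y^{[k]})$ is a finite sum over pairings, each of which links the two windows at least once. It is therefore $O(\e^{-\lambda_0|k-j|})$. Sum over $j$ and $k$, and use \eqref{eq:est}.
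\end{proof}

\subsection{Estimation of the full distribution}

Let $\widehat\pi_M$ be the empirical law of $Y^{[1]},\dots,Y^{[M]}$. Among the laws on positive semidefinite matrices in $\cR(p,q)$, choose $\widehat\mu_M$ so that its $d$-dimensional mixture minimises the Prokhorov distance to $\widehat\pi_M$ up to $1/M$.

\begin{corollary}
Let $|p-q|\le1$ and $d\ge p+q+1$, and let $Y$ be a stationary ergodic mixture with covariance windows in $\cR(p,q)$. Almost surely, $\widehat\mu_M$ converges weakly to the law of $\Sigma^{[0]}$.
\end{corollary}

\begin{proof}
By the ergodic theorem, $\widehat\pi_M$ converges to the law of $Y^{[0]}$. The true law is a competitor in the minimisation, so the fitted mixtures converge to it as well. A coordinate of $Y_k$ is distributed as $\sqrt{\Sigma_{kk}}$ times an independent standard Gaussian. Tightness of the mixtures therefore implies tightness of $\widehat\mu_M$. Every limit point is carried by the closed set of positive semidefinite matrices in $\cR(p,q)$, and by \eqref{eq:cf} it has the correct mixture. Theorem \ref{th:id} identifies it.
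\end{proof}

\subsection{Damping and diffusivity}

When the medium does not vary within a frame, its physical coefficients can be recovered.

\begin{corollary}
Consider media equal to $(\Lambda_k,D_k)$ on $(k-1,k]$, where $(\Lambda_k,D_k)_{k\in\mathbb Z}$ is a stationary sequence of positive pairs, with the velocity started at $-\infty$. Within this class, for $d\ge3$, the law of the displacements determines the law of $(\Lambda_k,D_k)_{k\in\mathbb Z}$.
\end{corollary}

\begin{proof}
Take two such media with the same displacement law. By theorem \ref{th:id} their covariances have the same law. Couple the media so that they share $\Sigma$ and are conditionally independent given $\Sigma$. This coupling is stationary.

We have $a_k=a(\Lambda_k)$ with $a(\lambda)=\int_0^1\e^{-\lambda t}\dd t$. For $\lambda>0$ the number $-(\ln a)'(\lambda)$ lies in $(0,1/2)$, since it is the mean of a strictly decreasing density on $[0,1]$. Hence
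\[
x_k:=\ln(a_k/a_k')=-\vartheta_k(\Lambda_k-\Lambda_k')\qquad\text{with }0<\vartheta_k<1/2.
\]
By \eqref{eq:cov}, the ratio $\Sigma_{k+1,k-1}/\Sigma_{k,k-1}=a_{k+1}\e^{-\Lambda_k}/a_k$ is common to both media. This gives $x_{k+1}=(1-\vartheta_k)(\Lambda_k-\Lambda_k')$. Thus $|x_{k+1}|\ge|x_k|$, strictly unless $\Lambda_k=\Lambda_k'$. The two sides have the same law, so $\Lambda_k=\Lambda_k'$ almost surely.

The quantities $a_k$, $\Phi_k$ and $b_k=\Sigma_{k+1,k}/a_{k+1}$ are now common too. Let $S^2$ be the conditional variance of a coordinate of $V(k-1)$, and put $A(s)=\int_0^s\e^{-\Lambda_kt}\dd t$. Then
\[
\Sigma_{kk}=a_k^2S^2+D_k\int_0^1A(s)^2\dd s,\qquad b_k=a_k\Phi_kS^2+D_k\int_0^1A(s)\e^{-\Lambda_ks}\dd s.
\]
Eliminating $S^2$ yields
\[
a_kb_k-\Phi_k\Sigma_{kk}=D_k\int_0^1A(s)\big(a_k\e^{-\Lambda_ks}-\Phi_kA(s)\big)\dd s.
\]
The integrand is positive on $(0,1)$, so $D_k=D_k'$.
\end{proof}

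\section{Discussion}

Tracking a third coordinate changes what can be known about the model \eqref{eq:lang}. With three coordinates, the law of the sampled motion determines everything about the medium that can affect the sampled motion in any dimension. With two, the media of theorem \ref{th:plane} defeat every statistic, including the kurtosis and codifference used in \cite{sbm}. For stationary media that are constant between frames, three-dimensional data determine the full memory of the damping and diffusivity. They therefore separate superstatistics from diffusing diffusivity and from every intermediate case in that class.

The number $d$ only counts conditionally independent coordinates that share a medium. Several tracers in one spatially uniform fluctuating medium can thus supply the missing dimensions. For example, two planar tracers reach the value four in the table of section 2.2.

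Our proofs use isotropy and the independence of the medium from the thermal noise, so they do not cover a medium that depends on the position of the particle. We have not estimated how the variance of \eqref{eq:est} grows with $n$ and $N$. Necessity is proved for the full rcARMA classes and for the displacements of \eqref{eq:lang}; for the other physical models in the table we claim only sufficiency. We do not know whether the moment conditions in theorem \ref{th:id}(b,c) can be removed in general, or whether planar tracking suffices when the medium is known to be constant between frames.

\appendix
\section{Appendix: Two media with the same planar trajectories}

Here we prove theorem \ref{th:plane}. When $D=2\Lambda$ and $\Lambda\ge\lambda_0$, each coordinate of the stationary velocity has conditional covariance $\exp(-|\int_s^t\Lambda|)$. For a profile $\Lambda$ on $[0,1]$, put $E(x)=\exp(-\int_0^x\Lambda)$ and
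\begin{equation}\label{eq:four}
\Phi=E(1),\quad a=\int_0^1E,\quad b=\Phi\int_0^1\frac1E,\quad c=2\iint_{0<s<t<1}\frac{E(t)}{E(s)}\,\dd s\,\dd t.
\end{equation}
Applied to the $k$th frame, these functionals give $\Phi_k$, $a_k$, $b_k$ and $c_k=\Sigma_{kk}$.

\medskip\noindent\emph{Step 1: the four functionals vary independently.}
A perturbation $\eta$ of $\Lambda$ changes \eqref{eq:four}, to first order, by $-\int_0^1\eta(x)K(x)\dd x$, where
\[
K=(\Phi,\ \alpha,\ \Phi\beta,\ 2\alpha\beta),\qquad \alpha(x)=\int_x^1E,\qquad\beta(x)=\int_0^x\frac1E.
\]
Fix a continuous non-constant profile $\Lambda_*$ with values in $(\lambda_0,\lambda_1)$. We claim that its vectors $K(x)$ span $\R^4$.

Suppose that $\gamma_0+\gamma_1\alpha+\gamma_2\beta+\gamma_3\alpha\beta=0$. Differentiation gives
\[
y:=E\,(\gamma_1+\gamma_3\beta)=(\gamma_2+\gamma_3\alpha)/E.
\]
The two expressions give $y'=-\Lambda_*y+\gamma_3$ and $y'=\Lambda_*y-\gamma_3$. Hence $y$ is constant and $\Lambda_*y=\gamma_3$. As $\Lambda_*$ is not constant, $y=\gamma_3=0$, and then all the $\gamma_i$ vanish.

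Divide $[0,1)$ into $J$ equal cells with left endpoints $x_i$. On cell $i$ use the profile
\begin{equation}\label{eq:cell}
\Lambda(x)=\frac2{x-x_i+\omega_i},\qquad\omega_i>0.
\end{equation}
At $\omega_i=2/\Lambda_*(x_i)$, this tends uniformly to $\Lambda_*$ as $J\to\infty$. On cell $i$ we have $\partial\Lambda/\partial\omega_i=-\Lambda^2/2$, so
\[
J\,\partial_{\omega_i}(\Phi,a,b,c)=\tfrac12\Lambda_*(x_i)^2K(x_i)+o(1)
\]
uniformly in $i$. Fix $J$ so large that this Jacobian has rank four and the profile stays in $(\lambda_0,\lambda_1)$.

\medskip\noindent\emph{Step 2: the block.}
A block occupies $[0,L+1)$. On $[0,1)$ it has $\Lambda=\lambda_1$, which will serve as a marker. Each of the next $L$ unit intervals carries its own copy of the cell family \eqref{eq:cell}. Outside the block $\Lambda=\lambda_0$.

Relative to the block, the sampling times are $\tau+\mathbb Z$ with $\tau\in(0,1]$. Let $\Sigma^\tau$ be the covariance of the displacements over the $L$ frames $[\tau+k-1,\tau+k]$, $k=1,\dots,L$. At $\tau=1$ these frames are exactly the $L$ unit intervals, and the entries of $\Sigma^1$ include
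\[
c_k\ \ (1\le k\le L),\qquad a_kb_{k-1}\ \ (2\le k\le L),\qquad a_k\Phi_{k-1}b_{k-2}\ \ (3\le k\le L).
\]
By step 1 these $3L-3$ entries have independent differentials: keep the $b_k$ fixed and vary $c_k$, $a_k$ and $\Phi_{k-1}$.

Select $\nu=3L-3$ cell parameters on which the differential of $\Sigma^1$ is injective. Call them $\omega$ and freeze the others. The derivative $\partial_\omega\Sigma^\tau$ is jointly continuous in $(\omega,\tau)$. Hence there are a ball $\Omega$ and a number $\tau_0<1$ such that $\omega\mapsto\Sigma^\tau$ is injective on $\Omega$ for every $\tau\in(\tau_0,1]$. We take $\Omega$ small enough that all cell profiles stay in $(\lambda_0,\lambda_1)$.

\medskip\noindent\emph{Step 3: two randomisations that agree for every $\tau$.}
Let $d=2$. Given $V(\tau-1)=v$, consider the next $L+2$ displacements together with $V(\tau+L+1)$. They form a Gaussian vector in $\R^{2(L+3)}$. Let $F$ be its log moment generating function, with dual variable $u$.

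Cut $[\tau-1,\tau+L+1]$ at the sampling times and at the endpoints of the marker and the cells. By the factorisation that gives \eqref{eq:cov}, $F$ is a polynomial in $u$, $v$ and the analogues of \eqref{eq:four} for the pieces. Inside a cell, with the local coordinate $\xi=x-x_i+\omega_i$, the decay factor from $\xi$ to $\xi'$ is $(\xi/\xi')^2$. For a piece $[\xi_1,\xi_2]$ the four functionals are therefore
\[
\frac{\xi_1^2}{\xi_2^2},\qquad \xi_1-\frac{\xi_1^2}{\xi_2},\qquad\frac{\xi_2^3-\xi_1^3}{3\xi_2^2},\qquad\frac{\xi_2^2}3-\xi_1^2+\frac{2\xi_1^3}{3\xi_2}.
\]
They are rational, which is the reason for the choice \eqref{eq:cell}. The pieces with constant $\Lambda$ have length $\tau$ or $1-\tau$, and they contribute polynomials in $\tau$, $\e^{\pm\lambda_0\tau}$ and $\e^{\pm\lambda_1\tau}$.

Thus, for $\tau$ in each of the $J$ intervals $((i-1)/J,i/J]$, $F$ is a rational function of $\omega$ and of
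\[
z=(u,\ v,\ \tau,\ \e^{\lambda_0\tau},\ \e^{\lambda_1\tau})\in\R^{2L+11}.
\]
Its denominator is positive at these values of $z$ for all $\omega\in\Omega$. Take $L=15$, so that $\nu=42>41=2L+11$. Lemma \ref{lem:count} gives densities $f_\pm$ on $\Omega$ under which the displacements and the outgoing velocity have the same joint law, simultaneously for all $v$ and $\tau$.

\medskip\noindent\emph{Step 4: the stationary media.}
Place blocks along $\R$ in a stationary renewal pattern. The gaps are independent, with length $2$ plus a unit exponential variable, and $\Lambda=\lambda_0$ in them. Draw the block parameters independently from $f_\pm$ to obtain $\Lambda_\pm$. These are stationary regenerative processes whose cycle length is absolutely continuous with finite mean. Such processes are mixing \cite[chapter VI]{asmussen}.

Condition on the pattern. The windows of step 3 that belong to different blocks are disjoint. The velocity at the start of any window is standard Gaussian given the whole medium, so it is independent of the medium. From that time on, the transition laws agree for the two media across each window and across each remaining frame. Starting arbitrarily far in the past, we conclude that the planar displacement sequences have the same law. The case $d=1$ follows by projection.

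\medskip\noindent\emph{Step 5: the media differ in three dimensions.}
The functional $c$ strictly decreases when $\Lambda$ is increased on a set of positive measure. The diagonal of $\Sigma$ therefore shows which frames meet a block. Each gap contains a whole frame, so different blocks give separate runs of such frames.

The first frame of a run has $\Lambda=\lambda_0$ for a time $1-\tau$, followed by $\Lambda=\lambda_1$ for a time $\tau$. Its value of $c$ determines $\tau$. The next $L$ frames give $\Sigma^\tau$, which determines $\omega$ whenever $\tau>\tau_0$. Such blocks occur almost surely, because the conditional density of each new offset is bounded below. They have $f(\omega)>0$ for $\Lambda_+$ and $f(\omega)<0$ for $\Lambda_-$.

The two laws of $\Sigma$ are thus different. By theorem \ref{th:id}, so are the laws of the displacements for $d\ge3$. Both displacement sequences are ergodic, since each is a shift-equivariant function of a mixing medium and independent white noise. Distinct ergodic laws are mutually singular, which completes the proof. \qed

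\end{document}
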